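\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathscr{P}_2(\RR^n)}
\newcommand{\LL}{L^2(\RR^n,\sigma)}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Linear Optimal Transport Embedding: A short proof of linear separability without H\"older bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
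Linear Optimal Transportation (LOT) represents a distribution by the optimal transport map from a fixed reference. Moosm\"uller and Cloninger proved that two classes, generated from two templates by a convex family of $\varepsilon$-perturbed shifts and scalings, are linearly separable under LOT once their Wasserstein distance exceeds a threshold $\delta$. Their proof relies on H\"older bounds for transport maps and gives $\delta$ of order $\varepsilon^{2/15}$ or $\varepsilon^{1/2}$. We give a short proof that takes only Brenier's theorem and the gluing lemma from transport theory. It applies to every absolutely continuous reference and gives $\delta=C\varepsilon$, with $C$ computed from the reference and the templates. This order in $\varepsilon$ is optimal.\\
Keywords: Optimal transport, linear embedding, linear separability\\
2020 Math Subject Classification: 49Q22, 68T10
\end{abstract}

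\section{Introduction}

In many classification tasks each data point is a probability measure on $\RR^n$, such as a normalized image or a population of cells. To train a linear classifier on such data, one first maps the measures into a Hilbert space. One then wants a guarantee that natural classes land on opposite sides of a hyperplane.

Linear Optimal Transportation (LOT) \cite{wang13} fixes a reference $\sigma$ and sends a measure to the optimal transport map from $\sigma$ to that measure. Separability on $\RR$ is proved in \cite{park18}, and the behavior of LOT under exact shifts and scalings of $\RR^n$ is studied in \cite{aldroubi21,mc}. The main theorem of Moosm\"uller and Cloninger \cite[Theorem 4.4]{mc} allows the shifts and scalings to be perturbed.

Their proof shows that the embedded classes are almost convex. For this they need to know that nearby measures have nearby transport maps. They use the $2/15$-H\"older bound of \cite{merigot20} when $\sigma$ is uniform on a convex body, and a $1/2$-H\"older bound based on \cite{gigli11} and Caffarelli's regularity theory \cite{caffarelli96} when the measures are regular. The first exponent has since been raised to $1/6$ \cite{delalande23}, to $1/4$ \cite{merigot26,ford26,wang26}, and to the sharp value $1/3$ \cite{openai26}. The shortest earlier route we know is to insert the bound of \cite{wang26} into the argument of \cite{mc}. That bound needs a regularization of the potential, a second-order error estimate, a coercivity estimate, and a truncation for unbounded targets.

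A linear classifier, however, sees only one inner product of the transport map, and a single inner product is easy to bound (Lemma \ref{lem:key}). We combine this with a distinction between two cases.

If the templates have different shapes, one hyperplane separates all shifts and scalings of the first from all those of the second, with a margin proportional to the scale. A perturbation of size $\varepsilon$ can cause an error only at scales of order $\varepsilon$. The distance between the classes excludes such scales. If the templates have the same shape, only position and size matter. These can be read off by testing against affine maps, and such tests are Lipschitz in the Wasserstein distance. In neither case do we need LOT to be continuous.

Several ingredients have appeared before. The coupling in Lemma \ref{lem:key} goes back to an argument of Ambrosio reported in \cite{gigli11}, and we use it as in \cite[Lemma 8]{wang26}. Evaluating the potential at a displaced point is a device found in \cite{carlier23}, \cite[Lemma 2.4]{ford26} and \cite[Lemma 7]{wang26}, where it serves to bound distances. Normalizing one-dimensional transport features by mean and variance gives robust separability results in \cite{beckmann25}, and \cite{shifat24} models classes by subspaces of the LOT space. Finally, \cite[Theorems 14 and 15]{khurana22} state separability results for transformations close to the identity and, with a threshold linear in $\varepsilon$, for a reference equal to one of the templates.

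\subsection{Main contributions}

\begin{itemize}
\item We give a short proof of the following strengthening of \cite[Theorem 4.4]{mc}.
\begin{theorem}[Informal Statement of Theorem \ref{thm:main}]
Let two classes be generated from $\mu$ and $\nu$ by a convex family of $\varepsilon$-perturbed shifts and scalings. For every absolutely continuous reference $\sigma$, a distance greater than $C(\sigma,\mu,\nu)\,\varepsilon$ between the classes makes their LOT embeddings linearly separable.
\end{theorem}
The complete proof consists of Sections \ref{sec:proofs3} and \ref{sec:proofs4}.
\item As a supplement, we show that the same lemma gives closed-form thresholds in the two settings of \cite{mc} (Proposition \ref{prop:explicit}).
\item We show by an example that the order $\varepsilon$ cannot be improved.
\end{itemize}

\section{Preliminaries: Optimal Transport}

Let $\PP$ be the set of probability measures on $\RR^n$ with finite second moment, and let $\lambda$ be the Lebesgue measure. For $\alpha\in\PP$ we write $\|f\|_\alpha^2=\int|f|^2\,d\alpha$. The mean of $\alpha$ is $m_\alpha$, and its standard deviation is $s_\alpha=\|\id-m_\alpha\|_\alpha$.

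The Wasserstein distance $W_2(\alpha,\beta)$ is the minimum of $(\EE|Y-Y'|^2)^{1/2}$ over random vectors $Y\sim\alpha$, $Y'\sim\beta$. In particular, pushforwards satisfy
\begin{equation}\label{eq:push}
W_2(f_\sharp\alpha,g_\sharp\alpha)\le\|f-g\|_\alpha .
\end{equation}
We fix a reference $\sigma\in\PP$ with $\sigma\ll\lambda$, and write $\ip{\cdot}{\cdot}$ for the inner product of $\LL$.

\begin{theorem}[{\cite{brenier91}, see \cite[Theorem 2.12]{villani03}}]\label{thm:brenier}
For $\alpha\in\PP$ there is a lower semicontinuous convex function $\varphi:\RR^n\to\RR\cup\{+\infty\}$, finite on an open set of full $\sigma$-measure, with $(\nabla\varphi)_\sharp\sigma=\alpha$. All such functions have the same gradient $T_\alpha$, $\sigma$-almost everywhere. If $X\sim\sigma$ and $Y\sim\alpha$, then
\begin{equation}\label{eq:opt}
\EE[X\cdot Y]\le\ip{\id}{T_\alpha},
\end{equation}
with equality only if $Y=T_\alpha(X)$ almost surely.
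\end{theorem}

We call $\varphi$ a \emph{potential} of $\alpha$. It is $\sigma$-integrable, because for a fixed point of differentiability $x_0$ and $\sigma$-almost every $x$,
\[
\nabla\varphi(x_0)\cdot(x-x_0)\le\varphi(x)-\varphi(x_0)\le\nabla\varphi(x)\cdot(x-x_0).
\]

We use the gluing lemma \cite[Lemma 7.6]{villani03} in the following form. For $\alpha,\beta\in\PP$ there are random vectors $X,X'$, both with law $\sigma$, such that
\begin{equation}\label{eq:glue}
\EE|T_\beta(X)-T_\alpha(X')|^2=W_2(\alpha,\beta)^2 .
\end{equation}
To obtain them, draw an optimal pair $Y\sim\beta$, $Y'\sim\alpha$. Then draw $X$ and $X'$ from $\sigma$ conditioned on $T_\beta=Y$ and on $T_\alpha=Y'$, respectively.

\section{Linear Optimal Transportation and linear functionals}\label{sec:lot}

The LOT embedding \cite{wang13} is the map
\[
F_\sigma:\PP\to\LL,\qquad F_\sigma(\alpha)=T_\alpha .
\]
Translating $\sigma$ changes $F_\sigma$ by a linear isometry. We therefore assume $m_\sigma=0$ and write $s=s_\sigma=\|\id\|_\sigma$.

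Let $\E$ be the convex set of maps $h(x)=cx+a$ with $c>0$ and $a\in\RR^n$. It consists of the shifts, the scalings and their compositions. If $\varphi$ is a potential of $\alpha$, then $c\varphi(x)+a\cdot x$ is convex and its gradient pushes $\sigma$ to $h_\sharp\alpha$. It is thus a potential of $h_\sharp\alpha$, which gives the compatibility relation of \cite{aldroubi21,mc}:
\begin{equation}\label{eq:compat}
T_{h_\sharp\alpha}=h\circ T_\alpha .
\end{equation}

For a potential $\varphi$ and $w\in\LL$ we define
\[
J_\varphi(w)=\int\big[\varphi(x+w(x))-\varphi(x)\big]\,d\sigma(x)\in(-\infty,+\infty].
\]
The integral exists because the integrand is at least $w\cdot\nabla\varphi$. The next lemma is the only estimate on transport maps that we need.

\begin{lemma}\label{lem:key}
Let $\alpha,\beta\in\PP$, and let $\varphi$ be a potential of $\alpha$.
\begin{enumerate}
\item For every $w\in\LL$,
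\[
\ip{w}{T_\beta}\le J_\varphi(w)+(2s+\|w\|_\sigma)\,W_2(\alpha,\beta).
\]
\item If $w(x)=bx+a$ with $b\in\RR$ and $a\in\RR^n$, then
\[
|\ip{w}{T_\beta-T_\alpha}|\le\|w\|_\sigma\,W_2(\alpha,\beta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts come from applying \eqref{eq:opt} to the coupling \eqref{eq:glue}; see Section \ref{sec:proofs3}.
\end{proof}

\section{Geometry of the embedded classes}\label{sec:geometry}

Fix two templates $\mu,\nu\in\PP$. We call a Borel map $g:\RR^n\to\RR^n$ and a map $h\in\E$ \emph{$\varepsilon$-close} if
\[
\|g-h\|_\mu\le\varepsilon\quad\text{and}\quad\|g-h\|_\nu\le\varepsilon .
\]
Let $\GG_\varepsilon$ be the set of maps that are $\varepsilon$-close to some $h\in\E$. A nonempty family $\GG\subset\GG_\varepsilon$ generates the classes $\GG\star\mu=\{g_\sharp\mu:g\in\GG\}$ and $\GG\star\nu$.

Two subsets of $\LL$ are \emph{linearly separable} if there are $w\in\LL$ and $b\in\RR$ such that $\ip{w}{\cdot}>b$ on the first and $\ip{w}{\cdot}<b$ on the second.

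\subsection{Linear separability}

\begin{theorem}\label{thm:main}
Let $\sigma,\mu,\nu\in\PP$, where $\sigma\ll\lambda$ and neither $\mu$ nor $\nu$ is a point mass. There is a constant $C=C(\sigma,\mu,\nu)$, given in Remark \ref{rem:C}, with the following property. If $\varepsilon>0$, $\GG\subset\GG_\varepsilon$ is convex, and
\begin{equation}\label{eq:gap}
W_2({g_1}_\sharp\mu,{g_2}_\sharp\nu)>C\varepsilon\qquad\text{for all }g_1,g_2\in\GG,
\end{equation}
then $F_\sigma(\GG\star\mu)$ and $F_\sigma(\GG\star\nu)$ are linearly separable.
\end{theorem}

\begin{proof}
Part 1 of Lemma \ref{lem:key} handles templates of different shapes, and part 2 handles templates of the same shape. The details are in Section \ref{sec:proofs4}.
\end{proof}

\begin{remark}\label{rem:C}
The \emph{shapes} of the templates are the mean-zero unit vectors
\[
P=\frac{T_\mu-m_\mu}{s_\mu},\qquad Q=\frac{T_\nu-m_\nu}{s_\nu}
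\]
of $\LL$. Let $\varphi$ and $\psi$ be potentials of $\mu$ and $\nu$.
\begin{enumerate}
\item If $P\ne Q$, take any $w\in\LL$ with
\begin{equation}\label{eq:kappa}
\int w\,d\sigma=0,\qquad\kappa:=\min\{-J_\varphi(-w),\,-J_\psi(w)\}>0 .
\end{equation}
The proof constructs one as a small multiple of a cut-off of $P-Q$. Then
\[
C=2+\frac{(2s+\|w\|_\sigma)\,W_2(\mu,\nu)}{\kappa}.
\]
The separating hyperplane is $\ip{w}{\cdot}=0$ for all $\varepsilon$ and $\GG$, and convexity of $\GG$ is not needed.
\item If $P=Q$, then $C=2+3s/\ip{\id}{P}$.
\end{enumerate}
\end{remark}

In \cite{mc} the perturbations are measured in the Lebesgue norm. In that form the theorem reads as follows.

\begin{corollary}\label{cor:mc}
Let $\sigma,\mu,\nu\in\PP$ be absolutely continuous, and let the densities of $\mu$ and $\nu$ be at most $M$. Let $\varepsilon>0$, and let $\GG$ be a convex family such that each $g\in\GG$ satisfies $\|g-h\|_\lambda\le\varepsilon$ for some $h\in\E$. If
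\[
W_2({g_1}_\sharp\mu,{g_2}_\sharp\nu)>\delta:=CM^{1/2}\varepsilon\qquad\text{for all }g_1,g_2\in\GG,
\]
then $F_\sigma(\GG\star\mu)$ and $F_\sigma(\GG\star\nu)$ are linearly separable. The Lebesgue norm may be taken over $\RR^n$ or over any set that carries $\mu$ and $\nu$.
\end{corollary}

\begin{proof}
The density bound gives $\GG\subset\GG_{M^{1/2}\varepsilon}$.
\end{proof}

This contains both cases of \cite[Theorem 4.4]{mc}, with a computable $\delta$ that tends to $0$ with $\varepsilon$. The compactness of the classes, the bound $R$ on the shifts and scalings, and the two alternative regularity hypotheses are no longer required. Bounded densities are implicit in \cite{mc}, whose thresholds are infinite otherwise. Section \ref{sec:example} shows that this assumption cannot simply be dropped from the Lebesgue formulation.

\subsection{Thresholds in closed form}

The constant in Remark \ref{rem:C} can be large when the two shapes are close but distinct, whereas the thresholds in \cite[Remark 4.5]{mc} do not involve the distance between the shapes. We now show that Lemma \ref{lem:key} recovers this feature too. Theorem \ref{thm:main} does not depend on this subsection.

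Those thresholds concern the following two settings. In each we define a norm $N$ and constants $\Lambda_\alpha$ for $\alpha\in\{\mu,\nu\}$.
\begin{enumerate}
\item[(I)] The reference is uniform on a convex body $\Omega$, and $\mu,\nu$ are supported in $\{|y|\le L\}$. (The constant that \cite{mc} takes from \cite{merigot20} also depends on a compact set containing the targets.) Let $A$ be the sum of the $(n-1)$-volumes of the projections of $\Omega$ onto the coordinate hyperplanes, divided by $\lambda(\Omega)$. Put
\[
N(w)=\|w\|_{L^\infty(\sigma)},\qquad\Lambda_\alpha=2nAL .
\]
\item[(II)] Each template $\alpha$ is absolutely continuous with compact convex support. The optimal map from $\alpha$ to $\sigma$ is the gradient of a continuous $K_\alpha$-strongly convex function on that support, with $K_\alpha>0$. (This is what \cite{mc} deduces from Caffarelli's hypotheses; $K_\alpha$ is written $K_\alpha^\sigma$ there.) Put
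\[
N(w)=\|w\|_\sigma,\qquad\Lambda_\alpha=1/(2K_\alpha).
\]
\end{enumerate}

\begin{proposition}\label{prop:explicit}
Let $\sigma,\mu,\nu$ be as in Theorem \ref{thm:main}, and assume (I) or (II).
\begin{enumerate}
\item Suppose $\gamma=\|P-Q\|_\sigma>0$. With $s_0=\min\{s_\mu,s_\nu\}$ and $\Lambda=\max\{\Lambda_\mu,\Lambda_\nu\}$, Theorem \ref{thm:main} holds with
\[
C=2+W_2(\mu,\nu)\left(\frac{4}{s_0\gamma}+\frac{32\,s\,\Lambda\,N(P-Q)^2}{s_0^2\gamma^4}\right).
\]
\item Let $\GG$ be convex. Suppose that for each $g\in\GG$ there is $h(x)=cx+a$ with $0<c\le R$ and $\|g-h\|_\alpha\le\varepsilon_\alpha$ for $\alpha=\mu,\nu$. Put
\[
\rho_\alpha=2\varepsilon_\alpha+
\begin{cases}
2\big(RL\varepsilon_\alpha+2RL\sqrt{nARLs\,\varepsilon_\alpha}\,\big)^{1/2}&\text{in setting (I)},\\[2pt]
2\big(Rs\,\varepsilon_\alpha/K_\alpha\big)^{1/2}&\text{in setting (II)}.
\end{cases}
\]
Then any $\delta>\rho_\mu+\rho_\nu$ can replace $C\varepsilon$ in \eqref{eq:gap}.
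\end{enumerate}
\end{proposition}

\begin{proof}
We insert a quadratic upper bound for $J_\varphi$ into Lemma \ref{lem:key}; see Section \ref{sec:constants}.
\end{proof}

\begin{remark}
In part 2, $R$ bounds the scaling factors, which is how it is used in the proof of \cite[Corollary 6.6]{mc}. In general $c\le\|h\|_\mu/s_\mu$. To compare thresholds, take $\varepsilon_\alpha=\|f_\alpha\|_\infty^{1/2}\varepsilon$, where $f_\alpha$ is the density of $\alpha$. In setting (I) we obtain the order $\varepsilon^{1/4}$ in place of $\varepsilon^{2/15}$. In setting (II), the inequality $s\le W_2(\sigma,\alpha)+\|\id\|_\alpha$ shows that $\rho_\mu+\rho_\nu$ is at most one third of the threshold in \cite[Remark 4.5]{mc}.
\end{remark}

\section{Example: The order of the threshold is optimal}\label{sec:example}

Let $\sigma\ll\lambda$ be any reference, and let $\mu,\nu\ll\lambda$ have disjoint compact supports. Fix $0<p<1/2$ and $b>0$. Choose $S\subset\supp\mu$ and disjoint sets $S_+,S_-\subset\supp\nu$ with $\mu(S)=\nu(S_\pm)=p$. The maps
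\[
g_t=b\,(2t\one_S+\one_{S_+}-\one_{S_-})\,e_1,\qquad -1\le t\le1,
\]
form a convex family that generates compact classes. Each ${g_t}_\sharp\mu$ lies on one of the half-lines $\pm[0,\infty)e_1$, and each ${g_{t'}}_\sharp\nu$ has mass $p$ at distance $b$ from that half-line. The classes are therefore at distance at least $b\sqrt p$.

Let $H_+=\{x_1>q_+\}$ and $H_-=\{x_1<q_-\}$ be half-spaces of $\sigma$-measure $p$. A nondecreasing function of $x_1$, multiplied by $e_1$, is the gradient of a convex function. Hence
\begin{gather*}
F_\sigma({g_1}_\sharp\mu)=2b\one_{H_+}e_1,\qquad F_\sigma({g_{-1}}_\sharp\mu)=-2b\one_{H_-}e_1,\\
F_\sigma({g_t}_\sharp\nu)=b(\one_{H_+}-\one_{H_-})e_1 .
\end{gather*}
The third map is the midpoint of the first two, so the embedded classes are not linearly separable.

Now take $b\sqrt p=\varepsilon/3$. Then $\|g_t\|_\mu$ and $\|g_t\|_\nu$ are at most $2\varepsilon/3$, so every $g_t$ is $\varepsilon$-close to $h(x)=cx$ for small $c$. For these templates, no threshold below $\varepsilon/3$ is sufficient.

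The same example explains the density bound in Corollary \ref{cor:mc}. Suppose both densities are essentially unbounded. Given $M$, we can take $p$ small and choose $S,S_\pm$ where the densities exceed $M$. Redefine $g_t=h$ outside the two supports. For small $c$ we then have $\|g_t-h\|_\lambda\le3b\sqrt{p/M}$. Taking first $b\sqrt p$ and then $M$ large, we see that for a given $\varepsilon$ no finite threshold works for all $\GG$.

\section{Appendix}

\subsection{Proofs of Section \ref{sec:lot}}\label{sec:proofs3}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Take $X,X'$ as in \eqref{eq:glue}. Put $Y=T_\beta(X)$, $Y'=\nabla\varphi(X')$ and $d=W_2(\alpha,\beta)$.

For part 1, let $Z=X-X'+w(X)$. Its $L^2$-norm is at most $2s+\|w\|_\sigma$. By \eqref{eq:opt} for $\beta$, we have $\EE[(X-X')\cdot Y]\ge0$. Using this, then the Cauchy--Schwarz inequality, then the convexity of $\varphi$, we get
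\begin{align*}
\ip{w}{T_\beta}\le\EE[Z\cdot Y]
&\le\EE[Z\cdot\nabla\varphi(X')]+(2s+\|w\|_\sigma)\,d\\
&\le\EE[\varphi(X'+Z)-\varphi(X')]+(2s+\|w\|_\sigma)\,d .
\end{align*}
The last expectation equals $J_\varphi(w)$, because $X'+Z=X+w(X)$ and both $X$ and $X'$ have law $\sigma$.

For part 2, we may assume $b\ge0$ after changing the sign of $w$. The Cauchy--Schwarz inequality and \eqref{eq:opt} for $\alpha$ give
\[
\ip{w}{T_\beta}=\EE[w(X)\cdot Y]\le\EE[w(X)\cdot Y']+\|w\|_\sigma d\le\ip{w}{T_\alpha}+\|w\|_\sigma d .
\]
Exchanging $\alpha$ and $\beta$ gives the other inequality.
\end{proof}

\subsection{Proofs of Section \ref{sec:geometry}: Linear separability}\label{sec:proofs4}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the notation and the constants of Remark \ref{rem:C}. If $g$ and $h$ are $\varepsilon$-close, then \eqref{eq:push} gives
\begin{equation}\label{eq:close}
W_2(g_\sharp\mu,h_\sharp\mu)\le\varepsilon,\qquad W_2(g_\sharp\nu,h_\sharp\nu)\le\varepsilon .
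\end{equation}

\emph{Case 1: $P\ne Q$.} We first find $w$ satisfying \eqref{eq:kappa}. Since $P$ and $Q$ are distinct mean-zero unit vectors, $v=P-Q$ satisfies
\begin{equation}\label{eq:signs}
\int v\,d\sigma=0,\qquad\ip{v}{T_\mu}>0>\ip{v}{T_\nu}.
\end{equation}
Let $U$ be an open set of full $\sigma$-measure on which $\varphi$ and $\psi$ are finite, and hence locally Lipschitz. For a compact set $E\subset U$, let $m$ be the $\sigma$-average of $P-Q$ over $E$. The mean-zero function $\one_E(P-Q-m)$ tends to $P-Q$ in $\LL$ as $\sigma(E)\to1$. We fix $E$ so that this function satisfies \eqref{eq:signs}, and call it $v$ from now on.

This $v$ is bounded and vanishes outside $E$, and both potentials are Lipschitz near $E$. By dominated convergence, as $t\downarrow0$,
\[
\frac{J_\varphi(-tv)}{t}\to-\ip{v}{T_\mu}<0,\qquad\frac{J_\psi(tv)}{t}\to\ip{v}{T_\nu}<0 .
\]
So $w=tv$ satisfies \eqref{eq:kappa} for small $t>0$.

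Now let $w$ be any function satisfying \eqref{eq:kappa}, and let $g\in\GG$ be $\varepsilon$-close to $h(x)=cx+a$. Taking $g_1=g_2=g$ in \eqref{eq:gap} and using \eqref{eq:close}, we find
\[
C\varepsilon<2\varepsilon+W_2(h_\sharp\mu,h_\sharp\nu)=2\varepsilon+c\,W_2(\mu,\nu).
\]
By the choice of $C$, this says that $c\kappa>(2s+\|w\|_\sigma)\varepsilon$.

Apply part 1 of Lemma \ref{lem:key} to $\beta=g_\sharp\nu$ and $\alpha=h_\sharp\nu$, with the potential $c\psi(x)+a\cdot x$. The linear term does not contribute, because $w$ has mean zero. Thus
\[
\ip{w}{T_{g_\sharp\nu}}\le cJ_\psi(w)+(2s+\|w\|_\sigma)\varepsilon\le-c\kappa+(2s+\|w\|_\sigma)\varepsilon<0 .
\]
The same argument with $\mu$, $\varphi$ and $-w$ gives $\ip{w}{T_{g_\sharp\mu}}>0$. Hence $w$ separates the embedded classes.

\medskip
\emph{Case 2: $P=Q$.} Let $r=\ip{\id}{P}=\ip{\id}{T_\mu}/s_\mu$, so that $r\le s$. If $X\sim\sigma$ and $Y\sim\mu$ are independent, then $\EE[X\cdot Y]=0$, and $Y$ is not a function of $X$ because $\mu$ is not a point mass. The equality case of \eqref{eq:opt} therefore gives $r>0$. Recall that $C=2+3s/r$.

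Let $\HH$ be the set of $h\in\E$ that are $\varepsilon$-close to some $g\in\GG$. It is convex because $\E$ and $\GG$ are. Therefore
\[
D=\{h_1\circ T_\mu-h_2\circ T_\nu:h_1,h_2\in\HH\}
\]
is a convex subset of the space $V=\{bP+a:b\in\RR,\ a\in\RR^n\}$. By \eqref{eq:push}, \eqref{eq:close} and \eqref{eq:gap},
\[
\|h_1\circ T_\mu-h_2\circ T_\nu\|_\sigma\ge W_2({h_1}_\sharp\mu,{h_2}_\sharp\nu)>(C-2)\varepsilon=3s\varepsilon/r .
\]
Normalizing the point of least norm in $\overline D$, we obtain a unit vector $v=bP+a$ with $\ip{v}{f}\ge3s\varepsilon/r$ for all $f\in D$.

Put $w(x)=(b/r)x+a$. For $f=b'P+a'\in V$ we have
\[
\ip{w}{f}=bb'+a\cdot a'=\ip{v}{f}.
\]
Moreover $\|w\|_\sigma^2=b^2s^2/r^2+|a|^2\le s^2/r^2$. Let $g_1,g_2\in\GG$ be $\varepsilon$-close to $h_1,h_2\in\HH$. Part 2 of Lemma \ref{lem:key}, together with \eqref{eq:compat} and \eqref{eq:close}, gives
\[
\ip{w}{T_{{g_1}_\sharp\mu}-T_{{g_2}_\sharp\nu}}
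\ge\ip{w}{h_1\circ T_\mu-h_2\circ T_\nu}-\frac{2s\varepsilon}{r}\ge\frac{s\varepsilon}{r}>0 .
\]
So the infimum of $\ip{w}{\cdot}$ over $F_\sigma(\GG\star\mu)$ exceeds its supremum over $F_\sigma(\GG\star\nu)$.
\end{proof}

\subsection{Proofs of Section \ref{sec:geometry}: Thresholds in closed form}\label{sec:constants}

In setting (I), the next lemma is an elementary counterpart of the integral bounds for convex functions in \cite{cdm25,wang26}.

\begin{lemma}\label{lem:quad}
In settings (I) and (II), each template $\alpha$ has a potential $\varphi$ such that
\[
J_\varphi(w)\le\ip{w}{T_\alpha}+\Lambda_\alpha N(w)^2\qquad\text{whenever }N(w)<\infty .
\]
\end{lemma}

\begin{proof}
(I) Replace a potential by the supremum of its tangent planes of slope at most $L$. This does not change it in the interior of $\Omega$, and makes it $L$-Lipschitz on $\RR^n$.

Let $\tau=\sqrt n\,N(w)$. For almost every $x$, the vector $w(x)$ lies in the convex hull of the points $\pm\tau e_i$. The function $z\mapsto\varphi(x+z)-\varphi(x)-z\cdot\nabla\varphi(x)$ is convex and nonnegative. Its value at $w(x)$ is thus at most the sum of its values at these points, which is
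\[
\sum_{i=1}^n\big[k_i(x)-k_i(x-\tau e_i)\big],\qquad k_i(x)=\varphi(x+\tau e_i)-\varphi(x).
\]
Along a chord of $\Omega$ parallel to $e_i$, the integral of the $i$-th term telescopes to a difference of two integrals of $k_i$ over intervals of length $\tau$. Since $|k_i|\le L\tau$, this difference is at most $2L\tau^2$. By Fubini's theorem, the $\sigma$-integral of the sum is at most $2AL\tau^2=\Lambda_\alpha N(w)^2$.

(II) Extend the strongly convex function by $+\infty$ outside $\supp\alpha$, and let $\varphi$ be its Legendre transform. Then $\nabla\varphi$ inverts the optimal map from $\alpha$ to $\sigma$, so $\varphi$ is a potential of $\alpha$. The Legendre transform of a proper, lower semicontinuous, $K$-strongly convex function has a $(1/K)$-Lipschitz gradient on $\RR^n$ \cite[Proposition 12.60]{rw98}. Taylor's formula gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
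For part 1, we have $\ip{P-Q}{T_\mu}=s_\mu\gamma^2/2$ and $\ip{P-Q}{T_\nu}=-s_\nu\gamma^2/2$. Take
\[
w=t(P-Q),\qquad t=\frac{s_0\gamma^2}{4\Lambda N(P-Q)^2}.
\]
By Lemma \ref{lem:quad}, \eqref{eq:kappa} holds with $\kappa\ge ts_0\gamma^2/4$. Substituting this into Remark \ref{rem:C} gives the stated constant.

For part 2, fix a template $\alpha$ and a pair $g,h$ as in the statement. Put
\[
\Delta=T_{g_\sharp\alpha}-h\circ T_\alpha,\qquad\theta=\sqrt{8R\Lambda_\alpha s\,\varepsilon_\alpha}.
\]
Apply part 1 of Lemma \ref{lem:key} to the measures $h_\sharp\alpha$, $g_\sharp\alpha$ and the function $tw$, where $t>0$ and $N(w)<\infty$. After using Lemma \ref{lem:quad} and dividing by $t$, we obtain
\begin{align*}
\ip{w}{\Delta}&\le\varepsilon_\alpha\|w\|_\sigma+\inf_{t>0}\Big(R\Lambda_\alpha N(w)^2\,t+\frac{2s\varepsilon_\alpha}{t}\Big)\\
&=\varepsilon_\alpha\|w\|_\sigma+\theta N(w).
\end{align*}
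In setting (II), the choice $w=\Delta$ gives $\|\Delta\|_\sigma\le\varepsilon_\alpha+\theta$.

In setting (I), choose $w=-cT_\alpha$, so that $\|w\|_\sigma\le N(w)\le RL$. We have $\|\Delta-w\|_\sigma=\|g-a\|_\alpha\le\|w\|_\sigma+\varepsilon_\alpha$. Squaring gives
\[
\|\Delta\|_\sigma^2\le\varepsilon_\alpha^2+2\varepsilon_\alpha\|w\|_\sigma+2\ip{w}{\Delta}\le\varepsilon_\alpha^2+2RL(2\varepsilon_\alpha+\theta).
\]
In both settings it follows that
\[
\|T_{g_\sharp\alpha}-g\circ T_\alpha\|_\sigma\le\|\Delta\|_\sigma+\varepsilon_\alpha\le\rho_\alpha .
\]

The set $\{g_1\circ T_\mu-g_2\circ T_\nu:g_1,g_2\in\GG\}$ is convex. By \eqref{eq:push} and the assumed distance between the classes, its elements have norm greater than $\delta$. Let $v$ be the normalized point of least norm in its closure. Then
\[
\ip{v}{T_{{g_1}_\sharp\mu}-T_{{g_2}_\sharp\nu}}\ge\delta-\rho_\mu-\rho_\nu>0\qquad\text{for all }g_1,g_2\in\GG.\qedhere
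\]
\end{proof}

\end{document}
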